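# Locally Private Contextual Bandits with General Decision Rules and Transfer Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study contextual bandits under local differential privacy (LDP) when the reward functions are arbitrary and the benchmark is the best rule in a given class. We bound the minimax regret of a general class from both sides by one quantity, defined through a weighted $L_\infty\to L_2$ operator norm. For VC classes and a fixed number of arms, the bounds differ by a factor $O(\log n)$ at horizon $n$. They show that exploration has a polynomial price under LDP. In the worst case over the context distribution, regret $\widetilde O(\sqrt n/\varepsilon)$ is attainable if and only if the class has finite star number, and every other class forces regret at least of order $(n/\varepsilon)^{2/3}$. We determine the rates for decision trees, halfspaces, polytopes and polynomial threshold rules. The characterization extends to any number of logged auxiliary datasets with heterogeneous privacy budgets and arbitrary known covariate shifts.

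*Keywords:* local differential privacy, contextual bandit, policy class, star number, transfer learning

## 1 Introduction

In a locally private contextual bandit, a server sends each user a rule for choosing an arm. The user applies it to her own context and returns a randomized message. The server never sees the context, the arm or the reward.

Ma et al. (2025) studied this problem for Lipschitz rewards on $[0,1]^d$ with margin exponent $\beta$. For a fixed number of arms and $\varepsilon\le1$, they obtained the regret rate $n(n\varepsilon^2)^{-(1+\beta)/(2+2d)}$ up to logarithms, and extended it to auxiliary data. Their answer has two notable features. First, the regret per user equals the LDP classification rate (Berrett and Butucea, 2019), so having to explore costs nothing in the exponent. Second, auxiliary data add to an effective sample size, so a log that is smaller than the target sample and equally private does not change the rate. Sharp results are also known for other specific models, including linear rewards (Li et al., 2024; Chen and Rakhlin, 2025) and finitely many contexts (Richard, 2026).

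Often there is no reliable model for the rewards, and the aim is to compete with a class of decision rules such as trees or linear scores. Without privacy, exponential weighting over a cover gives regret $\widetilde O(\sqrt n)$ for every VC class (Auer et al., 2002). Under LDP, two lines of work come closest. Edmonds et al. (2020, 2022) characterize non-interactive *supervised* learning by factorization norms. Chen and Rakhlin (2025) bound the regret of general private decision problems by a decision-estimation coefficient, an optimization over decisions, channels and reference models that must be solved for each problem. To our knowledge, the regret has remained unknown even for the class of intervals.

We therefore ask the questions of Ma et al. (2025) without smoothness: *(i) Which property of a class determines its LDP regret? (ii) When is exploration free? (iii) How much is a logged dataset worth?*

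Our contributions are as follows. *(i)* We give lower and upper bounds for a general class in terms of one explicit complexity. The upper bound uses one bit per user. *(ii)* We prove a dichotomy governed by the star number: no class has a worst-case regret exponent strictly between $1/2$ and $2/3$. *(iii)* We compute the rates of standard classes. For intervals and trees, privacy alone and bandit feedback alone each allow regret $\sqrt n$, but together they force $n^{2/3}$. *(iv)* We extend the characterization to auxiliary data, and show that a log much smaller than the target sample can improve the exponent.

Section 2 treats the target problem, Section 3 adds auxiliary data, and Section 4 concludes. All proofs are in the supplement.

**Notation.** Let $\mathcal X$ be a standard Borel space with a probability measure $\mu$. Put $\mathcal Z=\mathcal X\times[K]$, and let $\nu$ be the product of $\mu$ and counting measure. Inner products $\langle\cdot,\cdot\rangle$ and norms $\|\cdot\|_1,\|\cdot\|_2$ refer to $\nu$. A *rule* is a measurable map $h:\mathcal X\to[K]$, encoded by $e_h(x,k)=\mathbf 1\{h(x)=k\}$. A *randomized rule* is a function $p\ge0$ on $\mathcal Z$ with $\sum_kp(x,k)=1$. For a finite list $S$ of rules, $\operatorname{conv}S$ is the convex hull of $\{e_h:h\in S\}$. The symbol $\lesssim$ hides constants, and $\widetilde O$ also hides powers of $\log n$.

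## 2 Locally Private Contextual Bandits with General Rules

### 2.1 Preliminaries

**Privacy.** We use sequentially interactive LDP: each person reports once, through a channel that may depend on earlier reports.

**Definition 2.1 (Local differential privacy).** A channel $\mathsf Q$ with standard Borel output space is $\varepsilon$-LDP if $\mathsf Q(E\mid z)\le e^\varepsilon\mathsf Q(E\mid z')$ for all inputs $z,z'$ and events $E$.

Throughout, $0<\varepsilon\le1$, $n\ge4$ and $N=n\varepsilon^2$.

**Contextual bandits.** Each of $n$ users holds an independent draw of $(X,Y^{(1)},\dots,Y^{(K)})\in\mathcal X\times[0,1]^K$ from an unknown law $\mathrm P$. Put $f(x,k)=\mathbb E[Y^{(k)}\mid X=x]$. The value of a function $y$ on $\mathcal Z$ is
$$V(y)=\int\sum_ky(x,k)f(x,k)\,\mathrm P_X(dx).$$

At round $t$ the server draws a public seed. From the seed and the past transcript it chooses a randomized rule and an $\varepsilon$-LDP channel. The user draws an arm $A$ from the rule, receives $Y=Y^{(A)}$, and passes $(X,A,Y)$ through the channel. The transcript contains all messages and all randomness drawn by the server so far.

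Let $\pi_t$ be the rule of round $t$ averaged over its seed. The regret against a class $\mathcal H$ is
$$R_n=\sum_{t=1}^n\Big\{\sup_{h\in\mathcal H}V(e_h)-V(\pi_t)\Big\}.$$

**Assumption 2.2 (Bounded density).** $\mathrm P_X\le\bar c\,\mu$, where $\mu$ and $\bar c\ge1$ are known.

Nothing is assumed about $f$. A policy may use rules outside $\mathcal H$, so $R_n$ can be negative. We define the minimax regret by $\mathfrak R_n=\inf\sup_{\mathrm P}\mathbb E[\max(R_n,0)]$, where the infimum is over all policies as above.

### 2.2 Minimax Optimal Regret Bound

A *perturbation* consists of a finite list $S$ of rules from $\mathcal H$ (repetitions allowed), a distribution $q$ on $S$, and functions $\xi_h:\mathcal Z\to[-1,1]$ for $h\in S$. Write $\mathbb E_q$ for the average over $h\sim q$, and put $p_q=\mathbb E_qe_h$. For $\sigma\ge0$ on $\mathcal Z$, let
$$\|\xi\|_\sigma^2=\sup_{|\phi|\le\sigma}\mathbb E_q\langle\phi,\xi_h\rangle^2 .$$
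This is the squared $L_\infty\to L_2(q)$ norm of the kernel $\xi_h(z)\sigma(z)$.

**Definition 2.3 (Complexity).** For $\tau\ge1$, let
$$\mathfrak C(\tau)=\sup\big\{\mathbb E_q\langle e_h-p_q,\xi_h\rangle:\ I(\xi)\le\tau\big\},\qquad I(\xi)=N\sup_{p\in\operatorname{conv}S}\|\xi\|_{\sqrt p}^2, \tag{1}$$
where the first supremum is over all perturbations.

We call the objective in (1) the *advantage* of the perturbation. Rescaling $\xi$ gives $\mathfrak C(\tau)\le\sqrt\tau\,\mathfrak C(1)$.

**Theorem 2.4 (Lower bound).** For every class and every policy, there is an instance with $\mathrm P_X=\mu$ on which $R_n\ge n\,\mathfrak C(1)/2000$ with probability at least $1/4$.

Let $S_0\subset\mathcal H$ be a smallest set such that every $h\in\mathcal H$ has some $h'\in S_0$ with $\mu(h\ne h')\le1/n$. Assume that $S_0$ is finite, and put
$$\ell_n=\log(2n^3|S_0|),\qquad \tau_n=K\ell_n\log n .$$

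**Theorem 2.5 (Upper bound).** Algorithm 1 is $\varepsilon$-LDP. On every instance, with probability at least $1-n^{-2}$,
$$R_n\le C\bar c\,\{n\,\mathfrak C(\tau_n)+1\},$$
where $C$ is an absolute constant.

Suppose that $K$ is fixed and the sets $\{h=k\}$ have finite VC dimension. Then $\ell_n\lesssim\log n$ uniformly in $\mu$ (Haussler, 1995), and the two theorems give
$$n\,\mathfrak C(1)\lesssim\mathfrak R_n\lesssim n\,\mathfrak C(1)\log n+1 .$$

We next determine which classes retain square-root regret.

**Definition 2.6 (Star number).** The star number $\mathfrak s$ is the supremum of all $j$ for which there are $h_1,\dots,h_j\in\mathcal H$ and contexts $x_1,\dots,x_j$, not necessarily distinct, with $h_l(x_i)\ne h_i(x_i)$ whenever $l\ne i$.

This is a multi-arm variant of the notion of Hanneke and Yang (2015). Without privacy, such quantities govern gap-dependent regret (Foster et al., 2021) but not the minimax exponent.

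**Theorem 2.7 (Dichotomy).** Let $|\mathcal H|\ge2$ and $N\ge8$. For an absolute constant $c>0$,
$$\sup_\mu\mathfrak R_n\ge c\min\big\{\sqrt{\mathfrak sn}/\varepsilon,\ (n/\varepsilon)^{2/3}\big\}.$$
If $\mathfrak s<\infty$, then $\sup_\mu\mathfrak R_n\le C\sqrt n\,(\log n)^{5/2}/\varepsilon$, where $C$ depends only on $\mathfrak s$, $K$ and $\bar c$.

For concrete classes, take $K=2$, let $\mu$ be uniform on $[0,1]^d$, and identify a rule with the set on which it picks arm 2.

**Theorem 2.8 (Standard classes).** Let $N\ge1$, let $F\ge2$ be fixed, and for trees let $3\le s\le\sqrt N$. Up to powers of $\log n$ and constants depending on $d,F,\bar c$, the regret per user $\mathfrak R_n/n$ is given by the second column below.

| Class | Target users only | With a private uniform log of size $n$ |
|---|---|---|
| Axis-aligned trees with at most $s$ leaves | $(s^2/N)^{1/3}$ | $(s^2/N)^{1/2}$ |
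| Halfspaces | $N^{-1/(d+1)}$ | $N^{-1/(d+1)}$ |
| Intersections of $F$ halfspaces | $N^{-1/(d+2)}$ | $N^{-1/(d+1)}$ |
| Sets $\{g\ge0\}$, $g$ a polynomial of degree at most $F$ | $N^{-1/(d+2)}$ | $N^{-1/(d+1)}$ |

The third column follows from Theorem 3.4. It assumes $n$ further $\varepsilon$-private records whose arms were chosen uniformly at no cost in regret. The difference between the columns is thus the price of exploration. There is none for one halfspace, and it is polynomial for two.

To see where the price comes from, suppose arm 2 is bad except on one of $j$ equal intervals. Detecting that interval through privacy noise takes about $j^2/\varepsilon^2$ users. All intervals can be examined at once, but each user then suffers constant regret. Not examining them costs $n/j$ in total. The two costs balance at $(n/\varepsilon)^{2/3}$. The corresponding instances in Section S.3 have step-function rewards and a constant gap between the arms, so neither a correct reward model nor a margin condition removes the price.

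### 2.3 Upper Bound Methodology

#### 2.3.1 Overview

The algorithm maintains a set $S$ of surviving rules. In each phase it plays mixtures of these rules, estimates all their values up to a common shift, and removes those that are clearly inferior. Ordinary inverse propensity weighting would multiply the variance of the privacy noise by $1/p^2$ for an arm played with probability $p$. Public randomness reduces this factor to about $1/p$.

#### 2.3.2 Exploring with a Public Seed

Given a randomized rule $p$, put $\rho=(p+1/K)/2$. For $U\in(0,1)$, define
$$g^U=\rho\,\mathbf 1\{U\le p/(2\rho)\},\qquad \tilde g^U=\sqrt{\rho/(2K)}\;\mathbf 1\{U\le p/(2\rho)\},$$
$$\pi^U(x,k)=g^U(x,k)+\Big(1-\sum_lg^U(x,l)\Big)p(x,k).$$
Since $\sum_k\rho(x,k)=1$ and $\rho\ge1/(2K)$, the function $\pi^U$ is a randomized rule and $0\le\tilde g^U\le g^U\le\pi^U$. Direct integration gives $\int_0^1g^U\,dU=p/2$ and
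$$\int_0^1\pi^U\,dU=p,\qquad \int_0^1\sqrt{K/U}\;\tilde g^U\,dU=\sqrt p. \tag{2}$$

#### 2.3.3 Choosing Queries

A *design* for $S$ is a random index $D$ with finitely many values. Each value specifies a mixture $p_D\in\operatorname{conv}S$ and a query $\phi_{0,D}:\mathcal Z\to[-1,1]$. The following factorization is dual to (1).

**Proposition 2.9.** Let $\alpha>\mathfrak C(\tau)$. Every finite $S\subset\mathcal H$ has a design and a function $\bar e$ such that each $h\in S$ can be written as
$$e_h-\bar e=r_h+\sqrt N\,\mathbb E_D\big[u_{0,h}(D)\sqrt{p_D}\,\phi_{0,D}\big],$$
with $\|r_h\|_1\le2\alpha$ and real coefficients satisfying $\mathbb E_Du_{0,h}(D)^2\le2\alpha^2/\tau$.

#### 2.3.4 Estimating Values and Eliminating Rules

For $v\in[-1,1]$, let $\mathrm{RR}_\varepsilon(v)$ take the values $\pm\coth(\varepsilon/2)$ with mean $v$. This randomized response is $\varepsilon$-LDP and is bounded by $3/\varepsilon$.

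Set $\tau=\tau_n$ and $\alpha=\mathfrak C(\tau_n)+1/n$. Phase $j$ uses $n^{(j)}=\lceil2^{-j}n\rceil$ users. For each of them, the server draws $D$ and an independent uniform $U$. The user plays the rule $\pi^U$ built from $p_D$ and reports
$$O=\mathrm{RR}_\varepsilon\big(Y\,\phi_{0,D}(X,A)\,\tilde g^U(X,A)/\pi^U(X,A)\big).$$
For every $h\in S$, the server forms the score
$$Z_h=\sqrt N\,u_{0,h}(D)\sqrt{K/U}\;\mathbf 1\{U\ge1/n\}\;O/n^{(j)}. \tag{3}$$
It combines the scores of the phase as
$$\widehat V_j(h)=\lambda_j^{-1}\sum\chi(\lambda_jZ_h),\qquad \lambda_j=\frac{\ell_n}{3\alpha\sqrt{\bar c\,2^j}}, \tag{4}$$
where $\chi(x)=\operatorname{sign}(x)\log(1+|x|+x^2/2)$. The confidence radius is $\Delta_j=11\bar c\,\alpha\,2^{j/2}$.

**Algorithm 1.** Start with $S=S_0$. For $j=\lceil\log_2n\rceil$ down to $2$:

1. Compute a design for $S$ from Proposition 2.9.
2. Serve $n^{(j)}$ new users and compute (4).
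3. Remove every $h$ with $\widehat V_j(h)<\max_{h'\in S}\widehat V_j(h')-2\Delta_j$.

Serve the remaining users with any surviving rule.

#### 2.3.5 Summary and discussions

Eliminating rules under a distribution chosen by a minimax argument follows Dudík et al. (2011). The estimator (4) is that of Catoni (2012), used with experimental designs by Camilleri et al. (2021). Pairing a factorization with a dual witness follows Edmonds et al. (2020). What is added here is the weight $\sqrt p$. Identity (2) shows that it can be attained. The lower bound shows that it cannot be improved, by turning the dual solution of a semidefinite program into a reward gap that charges the server for the information it collects.

## 3 Auxiliary Data Sources

### 3.1 Preliminaries

There are now $M$ logged datasets, independent of each other and of the target users. Dataset $m$ has $n_m$ independent records $(X,A,Y)$.

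**Assumption 3.1 (Covariate shift).** In dataset $m$, the pair $(X,A)$ has law $\omega_m(x,k)\mathrm P_X(dx)$, where $\omega_m\ge0$ is known and $\int\omega_m\,d\nu=1$. Given $(X,A)$, the reward has the same law as in the target population.

Thus $\omega_m$ is the logging propensity times the covariate density ratio. It may vanish or be unbounded. The supremum in $\mathfrak R_n$ now runs over instances satisfying Assumptions 2.2 and 3.1.

**Privacy.** A dataset is either *private*, with budget $\varepsilon_m\le1$, or *public*. For a private dataset, put $N_m=n_m\varepsilon_m^2$. Each of its records may be queried once through an $\varepsilon_m$-LDP channel, at a time chosen by the server. Public records are seen directly, and we put $\Omega=\sum_{m\text{ public}}n_m\omega_m$.

### 3.2 Minimax Optimal Regret Bound

From now on, $\mathfrak C(\tau)$ is defined by (1) with
$$I(\xi)=N\sup_{p\in\operatorname{conv}S}\|\xi\|^2_{\sqrt p}+\sum_{m\text{ private}}N_m\|\xi\|^2_{\omega_m}+\mathbb E_q\langle\Omega,\xi_h^2\rangle . \tag{5}$$

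**Theorem 3.2 (Lower bound).** For every policy, there is an instance with $\mathrm P_X=\mu$ on which $R_n\ge n\,\mathfrak C(1)/2000$ with probability at least $1/4$.

**Theorem 3.3 (Upper bound).** Suppose $n_m\ge2\log_2n$ for all $m$. Algorithm 2 respects all privacy budgets, and on every instance $R_n\le C\bar c\,\{n\,\mathfrak C(\tau_n)+1\}$ with probability at least $1-n^{-2}$.

The constants do not depend on $M$ or on the shifts. In (5), online propensities enter through $\sqrt p$, while logged private propensities enter through $\omega_m$. The reason is that the server knows when it is trying a rare arm, but does not know which private record contains one. This is consistent with the squared exploration coefficient and the doubled transfer exponent found by Ma et al. (2025).

We now return to the classes of Theorem 2.8. Suppose that $\omega_m\ge\kappa_m$ everywhere and $\omega_m(\cdot,2)\le C_\omega\kappa_m$, and put
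$$N_{\rm loc}=\sum_{m\text{ private}}N_m\kappa_m^2,\qquad N_{\rm pub}=\sum_{m\text{ public}}n_m\kappa_m .$$
Let $(d_1,d_2)$ be $(1,0)$ for trees, $(d-1,d-1)$ for halfspaces, and $(d,d-1)$ for the other two classes. For trees let $3\le s\le n$, and otherwise put $s=1$.

**Theorem 3.4 (Standard classes with transfer).** Under the condition of Theorem 3.3, $c\,n\Phi\le\mathfrak R_n\le C(n\Phi+1)(\log n)^C$, where
$$\Phi=\sup_{0<\eta\le1}\min\bigg\{\eta,\ \sqrt{\frac{s\eta}{N_{\rm pub}}},\ \frac{s}{\sqrt{N\eta^{d_1}+N_{\rm loc}\eta^{d_2}}}\bigg\}.$$
The constants depend only on $d,F,\bar c,C_\omega$, and a term with zero denominator is read as $+\infty$.

Theorem 2.8 is the case $M=0$. For trees of fixed size, a private log gives $\Phi\asymp\min\{N^{-1/3},N_{\rm loc}^{-1/2}\}$. It therefore improves the rate as soon as $N_{\rm loc}\gg N^{2/3}$, far below the size of the target sample.

A public log with $N^{1/3}\le N_{\rm pub}\le N$ gives $\Phi\asymp(NN_{\rm pub})^{-1/4}$, so the two sample sizes multiply. Gains from mixing trust models are known in other problems (Beimel et al., 2020). For trees the gain is due entirely to exploration, since it would disappear if $d_1$ were $0$.

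### 3.3 Upper Bound Methodology

Each value of the design index $D$ now also specifies a query $\phi_{m,D}:\mathcal Z\to[-1,1]$ for every private dataset.

**Proposition 3.5.** Let $\alpha>\mathfrak C(\tau)$. Every finite $S\subset\mathcal H$ has a design and a function $\bar e$ such that, for each $h\in S$,
$$e_h-\bar e=r_h+w_h+\mathbb E_D\Big[\sqrt N\,u_{0,h}(D)\sqrt{p_D}\,\phi_{0,D}+\sum_{m\text{ private}}\sqrt{N_m}\,u_{m,h}(D)\,\omega_m\phi_{m,D}\Big]. \tag{6}$$
Here $w_h=0$ wherever $\Omega=0$, $\|r_h\|_1\le2\alpha$, and
$$\mathcal E_h:=\int_{\Omega>0}\frac{w_h^2}{\Omega}\,d\nu+\mathbb E_D\Big[u_{0,h}(D)^2+\sum_{m\text{ private}}u_{m,h}(D)^2\Big]\le\frac{2\alpha^2}{\tau}.$$

**Algorithm 2.** Run Algorithm 1 with the designs of Proposition 3.5. In phase $j$, also use $n_m^{(j)}=\lceil2^{-j}n_m\rceil$ new records from each dataset, and include the following scores in (4):

- For a private record, draw a new $D$ and set $Z_h=\sqrt{N_m}\,u_{m,h}(D)\,O/n_m^{(j)}$, where $O=\mathrm{RR}_{\varepsilon_m}(Y\phi_{m,D}(X,A))$.
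- For a public record, set $Z_h=n_mY\,w_h(X,A)/\{n_m^{(j)}\,\Omega(X,A)\}$.

## 4 Conclusions and Discussions

Formula (5) determines the LDP regret of every VC class, with or without logged data, up to a logarithmic factor and an additive constant when $K$ is fixed. Free exploration and additive transfer, which hold for Lipschitz rewards, both fail for decision trees.

The results have several limits. For classes of polynomial metric entropy, the two general bounds can differ polynomially; for large trees we close this gap by a separate argument. We do not claim that the designs can be computed efficiently. Unlike Ma et al. (2025), we need the shifts $\omega_m$ to be known, and we query the logs during the run. Whether private logs can always be queried in advance without loss is open, as is the regime of large $\varepsilon$.

# Supplement

Theorems 2.4, 2.5 and 2.8 and Proposition 2.9 are the case $M=0$ of the results in Section 3.

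## S.1 Proof of the Lower Bound

All instances in this section have $\mathrm P_X=\mu$ and Bernoulli rewards. The first lemma is a form of the information bound of Duchi et al. (2018).

**Lemma S.1.** Let $f$ and $f+\zeta$ be mean functions with values in $[1/4,3/4]$. Consider one person whose pair $(X,A)$ has density $\sigma$ with respect to $\nu$, and let $\mathsf m_f$ be the law of her report. For any channel,
$$\mathrm{KL}(\mathsf m_f\|\mathsf m_{f+\zeta})\le16\langle\sigma,\zeta^2\rangle .$$
If the channel is $\varepsilon$-LDP with $\varepsilon\le1$, there are functions $|\phi_o|\le1$, not depending on $\zeta$, such that
$$\mathrm{KL}(\mathsf m_f\|\mathsf m_{f+\zeta})\le16\varepsilon^2\int\langle\sigma\phi_o,\zeta\rangle^2\,\mathsf m_f(do).$$

*Proof.* The first bound follows from data processing and $\mathrm{KL}(\mathrm{Ber}(u)\|\mathrm{Ber}(v))\le(u-v)^2/\{v(1-v)\}$.

For the second, let $L_o(z,y)$ be the density of the channel at input $(z,y)$ with respect to $\mathsf m_f$. Since $\mathsf m_f$ is a mixture of the channel's output laws, we may take $e^{-\varepsilon}\le L_o\le e^\varepsilon$. Put $\phi_o=\{L_o(\cdot,1)-L_o(\cdot,0)\}/(2\sinh\varepsilon)$. Then
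$$\frac{d\mathsf m_{f+\zeta}}{d\mathsf m_f}(o)=1+2\sinh(\varepsilon)\langle\sigma\phi_o,\zeta\rangle\ge e^{-\varepsilon}.$$
Now use $\mathrm{KL}\le\chi^2$ and $4e^\varepsilon\sinh^2\varepsilon\le16\varepsilon^2$. ∎

The next lemma uses the $\pi/2$ theorem (Nesterov, 1998): if $H$ and $\Sigma$ are positive semidefinite matrices and $\Sigma$ has unit diagonal, then $\operatorname{tr}(H\Sigma)\le\frac\pi2\max_{v}v^\top Hv$, where $v$ ranges over sign vectors.

**Lemma S.2.** Suppose that each $\xi_h$ takes finitely many values and $I(\xi)\le1$. Then there is a function $\Lambda\ge0$ such that $\langle\Lambda,e_h\rangle\le1$ for all $h\in S$, and
$$\mathbb E_q\langle\phi,\xi_h\rangle^2\le\frac2N\langle\Lambda,\phi^2\rangle\quad\text{for all bounded }\phi .$$

*Proof.* Up to a null set, partition $\mathcal Z$ into finitely many sets $E_i$ of positive measure on which all $e_h$ and $\xi_h$ are constant. Put $H_{ij}=\mathbb E_q\langle\mathbf 1_{E_i},\xi_h\rangle\langle\mathbf 1_{E_j},\xi_h\rangle$. The left-hand program below is strictly feasible, so semidefinite duality gives
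$$\inf_{\operatorname{diag}(l)\succeq H}\ \max_{h\in S}\sum_il_i\,e_h|_{E_i}=\sup\big\{\operatorname{tr}(H\Sigma):\ \Sigma\succeq0,\ \Sigma_{ii}=p|_{E_i},\ p\in\operatorname{conv}S\big\}.$$
Rescale $\Sigma$ to unit diagonal on the indices where $p>0$. The $\pi/2$ theorem then bounds the right side by $\frac\pi2\sup_p\|\xi\|^2_{\sqrt p}<2/N$.

Take a feasible $l$ with objective at most $2/N$, and set $\Lambda=Nl_i/\{2\nu(E_i)\}$ on $E_i$. Then $\Lambda\ge0$ and $\langle\Lambda,e_h\rangle\le1$. If $\bar\phi_i$ is the mean of $\phi$ on $E_i$, Jensen's inequality gives
$$\mathbb E_q\langle\phi,\xi_h\rangle^2=\bar\phi^\top H\bar\phi\le\sum_il_i\bar\phi_i^2\le\frac2N\langle\Lambda,\phi^2\rangle.\qquad∎$$

**Proof of Theorem 3.2.** If $\mathfrak C(1)=0$, take constant rewards. Otherwise choose a perturbation with $I(\xi)\le1$ and advantage $a>\mathfrak C(1)/2$. Both $I$ and the advantage are continuous under uniform approximation of $\xi$. After shrinking $\xi$ slightly, we may therefore assume that it takes finitely many values. Let $\Lambda$ be given by Lemma S.2, and put $\gamma=1/1000$. We find an instance on which $R_n>\gamma an$ with probability at least $1/4$.

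*Step 1: the instances.* Let $G=\{\Lambda\le4/a\}$ and $\xi'_h=\xi_h\mathbf 1_G$. Markov's inequality gives $\langle e_h,\mathbf 1_{G^c}\rangle\le a/4$ for every $h\in S$. Hence $a_h:=\langle e_h-p_q,\xi_h'\rangle$ satisfies $\mathbb E_qa_h\ge a/2$.

Define the gap function $\Gamma=\gamma a\Lambda\mathbf 1_G$. It satisfies $0\le\Gamma\le4\gamma$ and $\langle e_h,\Gamma\rangle\le\gamma a$ for $h\in S$. The null instance has mean $f^0=1/2-\Gamma$. The alternatives have means $f^\pm=f^0\pm\theta\xi'_h$, where $h$ and $\theta\le1/8$ are chosen below. All these means lie in $[1/4,3/4]$.

*Step 2: low regret limits information.* Stop the protocol just before the first target round that would make $\sum_t\langle\pi_t,\Lambda\mathbf 1_G\rangle$ exceed $2n$. This is a stopping rule, because $\pi_t$ is determined before the seed of round $t$ is drawn. Under the null,
$$R_n\ge\sum_t\langle\pi_t,\Gamma\rangle-\gamma an,$$
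so every run that would be stopped has $R_n>\gamma an$. We may thus assume that, under the null, the run is not stopped with probability at least $3/4$.

By the chain rule and Lemma S.1, the divergence of the stopped transcript under $f^0$ from that under $f^\pm$ is at most $\theta^2I_h$. Here $I_h$ is the null expectation of the sum of the bounds in Lemma S.1, evaluated at $\zeta=\xi'_h$. Neither the null law nor the functions $\phi_o$ depend on $h$, so we may average over $h$ inside these bounds.

Consider a target round whose seed selects the rule $\pi$. By Lemma S.2 and $\pi^2\le\pi$,
$$\mathbb E_q\langle\pi\phi_o,\xi'_h\rangle^2\le\frac2N\langle\Lambda\mathbf 1_G,\pi\rangle .$$
Averaging over the seed replaces $\pi$ by $\pi_t$. The target rounds therefore contribute at most $16\varepsilon^2(2/N)(2n)=64$ to $\mathbb E_qI_h$. The auxiliary records contribute at most $16I(\xi)\le16$, by (5). Hence $\mathbb E_qI_h\le80$.

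*Step 3: choosing the alternative.* We have $\mathbb E_q(1+\sqrt{I_h})\le10$ and $\mathbb E_qa_h\ge a/2$. So some $h$ satisfies $a_h\ge a(1+\sqrt{I_h})/20$. Fix this $h$ and put $\theta=1/\{8(1+\sqrt{I_h})\}$. Then $\theta a_h\ge a/160$. By Pinsker's inequality, the stopped transcript under either alternative is within total variation $1/8$ of its null law.

*Step 4: one alternative has large regret.* For a complete transcript, let $R^\pm$ be its regret under $f^\pm$. Bound the benchmark below by the value of $e_h$ under $f^+$, and by the value of $p_q$ under $f^-$. This gives
$$R^++R^-\ge n\theta a_h-n\langle e_h+p_q,\Gamma\rangle+2\sum_t\langle\pi_t,\Gamma\rangle\ge an\Big(\frac1{160}-2\gamma\Big)>2\gamma an .$$
So for one of the two signs, the event that the run is not stopped and $R^\pm>\gamma an$ has null probability at least $3/8$. Under the corresponding alternative, this event has probability at least $1/4$. ∎

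## S.2 Proof of the Upper Bound

**Proof of Proposition 3.5.** Call the right side of (6) a *representation* of an array $(y_h)_{h\in S}$ if it equals $y_h$ almost everywhere for every $h$, with one design common to all $h$.

Representations can be mixed. Given two of them, toss a biased coin to select the design and the coefficients $u$, and take the corresponding averages of $r_h$ and of $w_h$. This represents the average of the two arrays. By convexity, $\|r_h\|_1$ and $\mathcal E_h$ are at most the averages of their previous values.

*Step 1: a fixed distribution $q$ on $S$.* Let $\mathcal K\subset L_1(q\otimes\nu)$ consist of the arrays that have a representation with
$$\mathbb E_q\|r_h\|_1<\alpha,\qquad \mathbb E_q\mathcal E_h\le\alpha^2/\tau .$$
This set is open, convex and nonempty. Suppose that $(e_h-p_q)_h\notin\mathcal K$. By the Hahn–Banach theorem, there is a nonzero bounded array $\xi$, taken to be zero off the support of $q$, with
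$$\mathbb E_q\langle e_h-p_q,\xi_h\rangle\ge\sup_{y\in\mathcal K}\mathbb E_q\langle y_h,\xi_h\rangle .$$

The term $r_h$ contributes $\alpha\|\xi\|_\infty$ to this supremum. For the other terms, take a deterministic design $(p,\phi_0,(\phi_m))$. Let $I'$ be the expression (5) with each supremum replaced by its value at this design. If $I'>0$, choose
$$u_{0,h}=b\sqrt N\langle\sqrt p\,\phi_0,\xi_h\rangle,\qquad u_{m,h}=b\sqrt{N_m}\langle\omega_m\phi_m,\xi_h\rangle,\qquad w_h=b\,\Omega\,\xi_h,$$
with $b=\alpha/\sqrt{\tau I'}$. Then $\mathbb E_q\mathcal E_h=\alpha^2/\tau$, and these terms contribute $bI'=\alpha\sqrt{I'/\tau}$. Letting $I'$ approach $I(\xi)$ gives
$$\mathbb E_q\langle e_h-p_q,\xi_h\rangle\ge\alpha\big\{\|\xi\|_\infty+\sqrt{I(\xi)/\tau}\big\}.$$
Rescale $\xi$ so that the expression in braces equals one. This yields $\mathfrak C(\tau)\ge\alpha$, a contradiction.

Hence $(e_h-p_q)_h$ has a representation whose costs $c_h=\|r_h\|_1+\tau\mathcal E_h/\alpha$ satisfy $\mathbb E_qc_h<2\alpha$. For $h$ outside the support of $q$, we put the whole function into $r_h$.

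*Step 2: all rules at once.* Consider the vectors in $\mathbb R^S$ that dominate the cost vector of a representation of $(e_h-\bar e)_h$, for some $\bar e$. By mixing, they form a convex set. If this set missed the open orthant $\{x:\max_hx_h<2\alpha\}$, a separating hyperplane would give a distribution $q$ with $\mathbb E_qc_h\ge2\alpha$ for every representation. That contradicts Step 1. So some representation has $c_h<2\alpha$ for all $h$, which proves the claim. ∎

**Proof of Theorem 3.3.** Every private person sends at most one randomized response, so all budgets are respected. There are fewer than $\log_2n$ phases, and so $\sum_jn_m^{(j)}\le n_m/2+\log_2n\le n_m$. The same count applies to the target users, since $n\ge2\log_2n$.

Fix a phase $j$ and a surviving rule $h$, and condition on the earlier phases. The scores $Z_h$ of the phase are then independent.

*Means.* The scores from private dataset $m$ have total mean $V(\sqrt{N_m}\,\mathbb E_D[u_{m,h}\omega_m\phi_{m,D}])$. The public scores have total mean $\sum_{m\text{ public}}n_mV(\omega_mw_h/\Omega)=V(w_h)$.

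For a target user, $\mathbb E[O\mid D,U]=V(\phi_{0,D}\,\tilde g^U)\in[-1,1]$. Without the indicator in (3), identity (2) would give the target scores total mean $V(\sqrt N\,\mathbb E_D[u_{0,h}\sqrt{p_D}\,\phi_{0,D}])$. The indicator changes this by at most
$$\sqrt N\;\mathbb E_D|u_{0,h}|\cdot2\sqrt{K/n}\le2\sqrt{K\mathcal E_h}\le3\alpha .$$
Also $|V(r_h)|\le2\bar c\alpha$. By (6), the total mean of all scores is within $5\bar c\alpha$ of $V(e_h)-V(\bar e)$.

*Second moments.* The sums of second moments are at most

- $9\cdot2^jK\log n\cdot\mathbb E_Du_{0,h}^2$ for the target users;
- $9\cdot2^j\,\mathbb E_Du_{m,h}^2$ for private dataset $m$;
- $\bar c\,2^j\int_{\Omega>0} w_h^2/\Omega\,d\nu$ for all public datasets together.

Their total is at most $9\bar c\,2^jK\log n\cdot\mathcal E_h\le v:=18\bar c\,2^j\alpha^2/\ell_n$.

*Concentration.* The inequality $e^{\pm\chi(x)}\le1\pm x+x^2/2$ and Markov's inequality show that, except with probability $2e^{-\ell_n}$, the estimate (4) is within
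$$\lambda_jv/2+\ell_n/\lambda_j=6\alpha\sqrt{\bar c\,2^j}$$
of the total mean. Take a union bound over rules and phases. With probability at least $1-n^{-2}$, every estimate then satisfies $|\widehat V_j(h)-V(e_h)+V(\bar e)|\le\Delta_j$.

*Regret.* On this event, the best rule of $S_0$ is never removed, and every survivor of phase $j$ has value within $4\Delta_j$ of it. That rule is itself within $\bar c/n$ of the benchmark. By (2), each $\pi_t$ is a mixture of current survivors.

The first phase has one user. Each later phase $j$ has at most $2^{1-j}n$ users and uses survivors of phase $j+1$. The final stretch satisfies the same bound with $j=1$. Hence
$$R_n\le1+\bar c+\sum_{j\ge1}2^{1-j}n\cdot4\Delta_{j+1}\le1+\bar c+301\,\bar c\,n\alpha .$$
Substituting $\alpha=\mathfrak C(\tau_n)+1/n$ completes the proof. ∎

## S.3 Proofs of the Dichotomy and the Rates

### S.3.1 A bound on the complexity

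Fix a perturbation with $I(\xi)\le\tau$. Let $\mathcal B$ be a finite family of subsets of $\mathcal Z$, divided into $L$ *layers*, each consisting of disjoint sets. Suppose each $h\in S$ is assigned a collection $\mathcal T(h)\subset\mathcal B$ of at most $T$ disjoint sets, and that $y_h=\sum_{B\in\mathcal T(h)}\mathbf 1_B$ satisfies $\|e_h-y_h\|_1\le\eta$. Put
$$q_B=q\{h:y_h\ge\mathbf 1_B\},\qquad q_0=\frac\eta{KL},\qquad W=\mathbb E_q\sum_{B\in\mathcal T(h)}\frac1{\max(q_B,q_0)} .$$
Since $q\{h:B\in\mathcal T(h)\}\le q_B$, we always have $W\le|\mathcal B|$.

**Lemma S.3.** If $\omega_m\ge\kappa_m$ for all $m$, the advantage is at most
$$8\min\bigg\{\eta,\sqrt{\frac{\tau\eta}{N_{\rm pub}}}\bigg\}+\sqrt{2L\tau}\,\min\bigg\{\sqrt{\frac WN},\sqrt{\frac T{N_{\rm loc}}}\bigg\}.$$

*Proof.* Put $\zeta_h=\xi_h-\mathbb E_q\xi_h$. Then $|\zeta_h|\le2$, $I(\zeta)\le\tau$, and the advantage equals $\mathbb E_q\langle e_h,\zeta_h\rangle$. Let $\bar y=\mathbb E_qy_h$ and $G=\{\bar y\le2p_q\}$, and define
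$$y_h'=\sum_{B\in\mathcal T(h):\ q_B\ge q_0}\mathbf 1_{B\cap G}.$$
On average over $h$, intersecting with $G$ removes mass $\int_{G^c}\bar y\,d\nu\le2\|\bar y-p_q\|_1\le2\eta$. Dropping the sets with $q_B<q_0$ removes at most $q_0LK=\eta$.

So $e_h-y'_h$ takes values in $\{0,\pm1\}$ and has mean $L_1$ norm at most $4\eta$. Its mean inner product with $\zeta_h$ is at most $8\eta$. By Cauchy–Schwarz and $\Omega\ge N_{\rm pub}$, it is also at most $\sqrt{4\eta\tau/N_{\rm pub}}$.

Within one layer, take $\phi=\sum_B\pm\sqrt{q_B/2}\;\mathbf 1_{B\cap G}$ with independent uniform signs. Since $q_B\le\bar y$ on $B$, we have $|\phi|\le\sqrt{p_q}$. Averaging over the signs and summing over the layers gives
$$\sum_{B\in\mathcal B}q_B\,\mathbb E_q\langle\mathbf 1_{B\cap G},\zeta_h\rangle^2\le2L\tau/N .$$
Cauchy–Schwarz now yields $\mathbb E_q\langle y'_h,\zeta_h\rangle\le\sqrt{2L\tau W/N}$. The same argument with $\phi=\sum_B\pm\mathbf 1_{B\cap G}$, for which $\kappa_m|\phi|\le\omega_m$, gives the bound $\sqrt{L\tau T/N_{\rm loc}}$. ∎

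**Chains.** We use the dyadic decomposition familiar from private range queries (Cormode et al., 2019). Given an ordered list of at most $g$ disjoint cells, every prefix is a disjoint union of at most $\ell=1+\lceil\log_2g\rceil$ dyadic blocks, and these blocks form $\ell$ layers.

Suppose each rule in a sublist $S'$ uses one such prefix as part of $y_h$. Let $Q(h)$ be the $q$-mass of the rules in $S'$ whose prefix contains that of $h$. Every block $B$ in the prefix of $h$ has $q_B\ge Q(h)$, and $q\{h\in S':Q(h)\le u\}\le u$ for all $u$. So for $q_0\le1$, this chain contributes to $W$ at most
$$\ell\int_0^1\frac{du}{\max(u,q_0)}=\ell\,\{1+\log(1/q_0)\}. \tag{7}$$

### S.3.2 Proof of Theorem 2.7

*Lower bound.* Two distinct rules give $\mathfrak s\ge2$. Put $j=\min(\mathfrak s,\lfloor N^{1/3}\rfloor)\ge2$, and take $h_i,x_i$ as in Definition 2.6. The points $z_i=(x_i,h_i(x_i))$ satisfy $e_{h_l}(z_i)=\mathbf 1\{l=i\}$. Let $\mu=j^{-1}\sum_i\delta_{x_i}$, let $q$ be uniform on $h_1,\dots,h_j$, and put
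$$\xi_{h_i}=\frac{\Delta\,\mathbf 1_{\{z_i\}}}{j\,\mu(\{x_i\})},\qquad \Delta=\sqrt{j^3/N}\le1 .$$
Then $\langle\phi,\xi_{h_i}\rangle=\Delta\phi(z_i)/j$. Every $p\in\operatorname{conv}S$ has $\sum_ip(z_i)=1$, so $I(\xi)=N\Delta^2/j^3=1$. The advantage is $(1-1/j)\Delta/j\ge\frac12\sqrt{j/N}$. Theorem 2.4 gives the claim.

*Upper bound.* We use Theorem 2.1 of Atminas (2017). It states that for every $j$ there is a number $u$ with the following property. If a finite bipartite graph contains neither an induced matching with $j$ edges nor an induced copy of its bipartite complement, then each side can be partitioned into at most $u$ parts so that no pair of parts contains an induced matching with two edges. The last condition says that neighbourhoods within each pair of parts are nested.

Fix a perturbation and an arm $k$. Join $h\in S$ to an atom of the partition of $\mathcal X$ generated by $S$ if $h=k$ on that atom. An induced matching with $\mathfrak s+1$ edges, or its bipartite complement, would contradict Definition 2.6. Hence there are partitions $(S_i)$ of $S$ and $(\mathcal X_l)$ of $\mathcal X$, each with at most $u=u(\mathfrak s)$ parts, such that for each $(i,l)$ the sets $\{h=k\}\cap\mathcal X_l$, $h\in S_i$, are nested.

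From each nested family keep, for every integer $0\le b\le n$, the smallest member with measure in $[b/n,(b+1)/n)$, if there is one. Every member contains a kept member whose measure differs by at most $1/n$. The kept members are prefixes of a list of at most $n+1$ cells.

There are at most $Ku^2$ such chains over all arms. So Lemma S.3 applies with $\eta=Ku/n$ and $L\lesssim\log n$, and (7) gives $W\lesssim\log^2n$. Therefore
$$\mathfrak C(\tau)\lesssim n^{-1}+\sqrt{\tau(\log n)^3/N}.$$
Finally, the sets $\{h=k\}$ have VC dimension at most $\mathfrak s$, because a shattered set yields a configuration as in Definition 2.6. Thus $\tau_n\lesssim\log^2n$, and Theorem 2.5 completes the proof. ∎

### S.3.3 Proof of Theorem 3.4: upper bounds

We show that $\tau_n=\widetilde O(s)$, and that for every $\eta\in[1/n,1]$ Lemma S.3 applies with
$$L=\widetilde O(1),\qquad W=\widetilde O(s\eta^{-d_1}),\qquad T=\widetilde O(s\eta^{-d_2}). \tag{8}$$

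*Trees.* Let $\ell=\lceil\log_2(4dsn)\rceil$. Rounding the thresholds to multiples of $2^{-\ell}$ shows that $\log|S_0|\lesssim s\ell$.

Shrink each leaf to this grid, which loses total volume at most $2ds2^{-\ell}\le\eta/2$. Split each shrunken leaf into at most $(2\ell)^d$ dyadic boxes, and discard the boxes of volume below $\eta/\{2s(2\ell)^d\}$. This loses at most another $\eta/2$.

Let $\mathcal B$ consist of all dyadic boxes of the grid with at least that volume, each paired with either arm. Boxes of one shape form a layer. Then $L\le(\ell+1)^d$, $T\le s(2\ell)^d$ and $W\le|\mathcal B|=\widetilde O(s/\eta)$.

*The other classes.* These have finite VC dimension, so $\tau_n\lesssim\log^2n$. Along any axis-parallel line, a rule changes value at most $F'$ times, where $F'$ is $1$ for halfspaces, $2$ for intersections and $2F$ for polynomials.

Take a grid with $g=\lceil2dF'/\eta\rceil$ cells per side. Replace $h$ on each cell by its value at a fixed offset from the cell's corner. Choose the offset uniformly at random and change one coordinate at a time. On each line at most $F'$ of the $g$ segments are nonconstant, so the expected measure of disagreement is at most $dF'/g$. Hence for each $h$ some offset gives $\|e_h-y_h\|_1\le\eta$.

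In each of the $g^{d-1}$ rows parallel to the first axis, the sampled points are collinear. The new rule therefore has at most $F'+1$ runs in each row. Splitting the runs into dyadic blocks gives $L\lesssim\log n$, $T\lesssim g^{d-1}\log n$ and $W\le|\mathcal B|\lesssim g^d$.

For a halfspace, each arm occupies a prefix or a suffix of each row. Applying (7) to each row, arm and direction improves the last bound to $W\lesssim g^{d-1}\log^2n$. This proves (8).

*Optimizing $\eta$.* Put
$$\Phi_1(\eta)=\min\{\eta,\sqrt{s\eta/N_{\rm pub}}\},\qquad \Phi_2(\eta)=s(N\eta^{d_1}+N_{\rm loc}\eta^{d_2})^{-1/2}.$$
By (8), $\mathfrak C(\tau_n)=\widetilde O(\Phi_1(\eta)+\Phi_2(\eta))$ for $\eta\in[1/n,1]$. Taking every $\mathcal T(h)$ empty also gives $\mathfrak C(\tau_n)=\widetilde O(\Phi_1(1))$. There are three cases.

- If $\Phi_1(1)\le\Phi_2(1)$, then $\Phi_1(1)\le\Phi$.
- If $\Phi_1(1/n)\ge\Phi_2(1/n)$, the sum at $\eta=1/n$ is at most $2/n$.
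- Otherwise the two functions cross in $[1/n,1]$, at a value at most $\Phi$.

In every case $\mathfrak C(\tau_n)=\widetilde O(\Phi+1/n)$, and Theorem 3.3 applies. ∎

### S.3.4 Proof of Theorem 3.4: lower bounds

Fix $\eta\in(0,1]$.

*Halfspaces, intersections and polynomials.* We use a Fourier argument of the kind familiar from halfspace discrepancy. Take the residual of $\mathbf 1_{[0,1]}$ after projection in $L_2[-1,1]$ onto the polynomials of degree less than $d$. Let $\psi$ be a positive multiple of it with $|\psi|\le1$, extended by zero. Then $\int_0^1\psi>0$, and the moments of $\psi$ of order less than $d$ vanish. Consequently
$$|\hat\psi(r)|^2\lesssim\min(1,|r|^{2d})\le|r|^{d-1}.$$

Draw $\theta$ uniformly from the unit sphere and, independently, $b$ uniformly from $[-R,R]$, where $R=\sqrt d+1$. For halfspaces, use the rule $\{\theta\cdot x\ge b\}$. For the other two classes, use the slab $\{0\le\theta\cdot x-b\le\eta\}$, which belongs to both. For $\Delta\le1$, put
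$$\xi_{\theta,b}(x,1)=0,\qquad \xi_{\theta,b}(x,2)=\Delta\,\psi\big((\theta\cdot x-b)/\eta\big).$$
Integrating over $b$ shows that $\mathbb E\xi=0$, that $\mathbb E\|\xi\|_2^2\lesssim\Delta^2\eta$, and that the advantage equals $\Delta\eta\int_0^1\psi/(2R)$.

Let $\varphi=\phi(\cdot,2)$, extended by zero outside the cube. The Fourier transform of $b\mapsto\langle\phi,\xi_{\theta,b}\rangle$ has modulus $\Delta\eta|\hat\psi(\eta r)||\hat\varphi(r\theta)|$. Plancherel's identity and polar coordinates give
$$\mathbb E\langle\phi,\xi_{\theta,b}\rangle^2\lesssim\Delta^2\eta^{d+1}\,\mathbb E_\theta\int|r|^{d-1}|\hat\varphi(r\theta)|^2dr\lesssim\Delta^2\eta^{d+1}\int\varphi^2 .$$
The rule and $\xi_{\theta,b}$ depend continuously on $(\theta,b)$ in $L_2$, and the parameter set is compact. Rounding $(\theta,b)$ to a sufficiently fine finite net thus preserves these two second-moment bounds and the advantage up to a factor of two, uniformly in $\phi$.

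If $|\phi|\le\sqrt p$ with $p\in\operatorname{conv}S$, then $\int\varphi^2\le1$ for halfspaces and $\int\varphi^2\lesssim\eta$ for slabs. If $|\phi|\le\omega_m$, then $\int\varphi^2\lesssim\kappa_m^2$. Therefore
$$I(\xi)\lesssim(\Delta\eta)^2\big(N\eta^{d_1}+N_{\rm loc}\eta^{d_2}+N_{\rm pub}/\eta\big).$$
Taking $\Delta\eta$ to be a small constant multiple of $\min\{\Phi_1(\eta),\Phi_2(\eta)\}$ ensures $\Delta\le1$ and $I(\xi)\le1$. Hence $\mathfrak C(1)\gtrsim\Phi$, and Theorem 3.2 applies.

*Trees.* To obtain the dependence on $s$, we argue directly. Put $s'=\lfloor(s-1)/2\rfloor\ge s/4$ and $j=\lceil1/\eta\rceil$. Cut the first coordinate into $s'$ blocks of $j$ cells, so that each cell has volume $v=1/(s'j)$. Independently in each block, mark no cell with probability $1/2$, and otherwise mark one uniformly chosen cell.

Rewards are Bernoulli. Arm 1 has mean $1/2$. Arm 2 has mean $1/2+\Delta$ on marked cells and $1/2-\Delta$ elsewhere, with $\Delta\le1/4$. The pointwise optimal rule is a tree with at most $s$ leaves. The regret is therefore a sum of nonnegative contributions from the blocks.

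Fix one block and condition on the marks in the others. Let $\mathbb E_0$ refer to the instance with no mark in this block, and $\mathbb E_i$ to the instance with a mark on its cell $B_i$. Define
$$T_i=\sum_tv^{-1}\int_{B_i}\pi_t(x,2)\,dx\in[0,n].$$
The expected regret of the block is $\Delta v\sum_i\mathbb E_0T_i$ under $\mathbb E_0$, and at least $\Delta v(n-\mathbb E_iT_i)$ under $\mathbb E_i$.

If $\sum_i\mathbb E_0T_i\ge n/4$, the first quantity is at least $n\Delta v/4$. Otherwise, apply Lemma S.1 with $\zeta=2\Delta\mathbf 1_{B_i\times\{2\}}$. The divergence between the two transcript laws satisfies
$$\mathrm{KL}_i\lesssim\Delta^2\big(\varepsilon^2v^2\,\mathbb E_0T_i+N_{\rm loc}v^2+N_{\rm pub}v\big).$$
Averaging over $i$ gives
$$\frac1j\sum_i\mathrm{KL}_i\lesssim\Big(\frac\Delta j\Big)^2\Big(\frac{N\eta+N_{\rm loc}}{s^2}+\frac{N_{\rm pub}}{s\eta}\Big).$$
Take $\Delta/j$ to be a small constant multiple of $\min\{\Phi_1(\eta),\Phi_2(\eta)\}$, so that $\Delta\le1/4$ and this average is at most $1/8$. Pinsker's inequality gives $j^{-1}\sum_i\mathbb E_iT_i\le n/(4j)+n/4\le n/2$.

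In either case, the Bayes regret of the block is at least $n\Delta v/8$. Summing over the blocks gives $n\Delta/(8j)\gtrsim n\min\{\Phi_1(\eta),\Phi_2(\eta)\}$. Taking the supremum over $\eta$ completes the proof. ∎
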